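# Gradient Descent under Adversarial Corruption: Amplification on Convex Functions and the Breakdown Point of Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much adversarial corruption gradient descent (GD) withstands on $\beta$-smooth functions, with learning rates at most $1/\beta$. The breakdown point of clipped GD is the critical fraction of arbitrarily corrupted gradients below which some schedule still brings the best iterate arbitrarily close to optimal. For strongly convex functions with condition number $\kappa$, in unrestricted dimension, we prove that its reciprocal is $\sqrt{\frac12\ln\kappa}$, up to an additive error of $3$. Under the Polyak-Łojasiewicz condition alone, the reciprocal is of order $\sqrt\kappa$.

The strongly convex result is the endpoint of an inequality for unclipped GD on convex functions. For $1<p<\infty$ and a constant learning rate, the $l^p$ norm of the true gradients is at most a constant times the $l^p$ norm of the corruptions, plus an initialization term. The constant is independent of dimension and conditioning, and its best value tends to $p/(2\sqrt{p-1})$ as the learning rate tends to zero. In continuous time, this extends Brezis's $L^2$ maximal regularity estimate for convex gradient flows started at a minimizer to every $1<p<\infty$, with the best constant.

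## 1. Introduction

Chang et al. [3] introduced adversarial GD (Adv-GD), a framework in which an adversary perturbs the gradients and may distribute a total budget over the iterations as it pleases. For functions satisfying the Polyak-Łojasiewicz (PL) condition, they bounded the optimization error in terms of the $l^p$ norm of the corruptions. Their aim was to describe how much corruption GD tolerates. They left lower bounds and the optimal attack open.

Their analysis tracks the objective value. This quantity rises quickly when the iterate is pushed in a steep direction and falls slowly in a flat one. An analysis of this kind therefore allows one corrupted step of clipped GD to undo about $\sqrt\kappa$ honest steps. We show that this loss really occurs under the PL condition, and that convexity makes it exponentially smaller.

For $\beta$-smooth objectives and learning rates at most $1/\beta$, our contributions are the following.

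- We determine the breakdown point $\rho^*$ of clipped GD, defined through the best iterate and in unrestricted dimension. On strongly convex functions, $\big|1/\rho^*-\sqrt{\frac12\ln\kappa}\big|\le 3$. On PL functions, $\rho^*=\Theta(\kappa^{-1/2})$. (see Theorem 8)
- We prove that on convex functions, GD amplifies an $l^p$ corruption budget, $1<p<\infty$, by a factor bounded in terms of $p$ alone. An explicit attack matches our bound up to an absolute factor at every constant learning rate, and exactly in the limit of small learning rates. (see Theorem 3 and Proposition 5)

The continuous time version needs no smoothness. It gives maximal $L^p$ regularity, with the best constant, for convex gradient flows in Hilbert space started at a minimizer (Theorem 6).

### 1.1. Motivation

Clipping is a standard safeguard against faulty or malicious gradients. It limits how far one message can move the iterate, but it does not say how long the recovery takes. For $\kappa=10^{12}$, the argument based on objective values guarantees tolerance of about one corrupted gradient in two million. On strongly convex functions, our result guarantees one in seven, for the same algorithm with a small learning rate.

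### 1.2. Related Work

Inexact gradient methods are analyzed in [5, 14], among many other works. The total budget model is due to [3]. Gösgens and Van Parys [6] study a total budget for nonsmooth convex functions.

When $b$ of $n$ gradients are arbitrary, robust online learning gives regret bounds with an additive term linear in $b$ [15, 16]. The resulting error bounds do not vanish when $b/n$ is fixed. Clipped stochastic GD under contamination is studied in [8, 10]. We consider exact uncorrupted gradients and ask for which fixed fractions the error can be made arbitrarily small.

The closest work on the geometry of GD is by Gupta, Balakrishnan and Ramdas [7]. They bound the length of an uncorrupted trajectory, relative to its initial distance from the solutions, by $\mathcal O(\sqrt\kappa)$ under the PL condition. For quadratics in high dimension they find the order $\sqrt{\log\kappa}$. Our attack on clipped GD borrows their use of geometrically spaced time scales. For a single strongly convex trajectory, the order $\sqrt{\log\kappa}$ also follows from classical energy estimates. An adversary, however, can restart the trajectory many times, so we need to control how the length depends on the starting point.

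In the theory of evolution equations, our amplification inequality is a *maximal regularity* estimate. For linear parabolic equations in Hilbert space, de Simon [4] proved it for all $1<p<\infty$ using singular integrals, and Blunck [1] treated discrete time. For nonlinear convex gradient flows, Brezis [2] proved the case $p=2$. We are not aware of an earlier result for general convex functions and $p\ne2$.

Two of our tools are classical: building a Lyapunov function by integration along trajectories [9], and comparing discrete and continuous flows through convexity defects [13]. The main new ingredient is the gradient bound in Lemma 11.

## 2. Plain and Clipped Gradient Descent with Adversarial Corruptions

Let $f:\mathbb R^d\to\mathbb R$ be differentiable, with a minimizer $x^*$. Write $g=\nabla f$, $f^*=f(x^*)$ and $R=\|x_0-x^*\|$, where $\|\cdot\|$ is the Euclidean norm. At iteration $k$, the optimizer receives $\tilde g_k=g(x_{k-1})+\xi_k$. The adversary chooses $\xi_k$ with full knowledge of $f$ and of the algorithm. GD performs the update

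$$x_k=x_{k-1}-\eta_k\tilde g_k. \tag{1}$$

Clipped GD, with thresholds $\lambda_k\in(0,\infty]$, performs the update

$$x_k=x_{k-1}-\eta_k\min\{1,\lambda_k/\|\tilde g_k\|\}\,\tilde g_k. \tag{2}$$

**Budget Constraint:** As in [3], an *$l^p$ budget* requires $(\sum_{k\le n}\|\xi_k\|^p)^{1/p}\le b(n)$. A *counting budget* requires only that $\xi_k\ne0$ for at most $b$ iterations, with no restriction on the size of the corruptions.

**Definition 1 (Function Classes)** *A function is $\beta$-smooth if $g$ is $\beta$-Lipschitz. Among $\beta$-smooth functions with a minimizer, in all dimensions, we consider three classes:*

- *$\mathcal F_{\rm C}$, the convex functions;*
- *$\mathcal F_{\rm SC}$, the $\mu$-strongly convex functions;*
- *$\mathcal F_{\rm PL}$, the functions with $\|g(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.*

*We write $\kappa=\beta/\mu\ge1$.*

**Performance Measure:** Under an $l^p$ budget, we compare the true gradients with the corruptions in the same norm. Under a counting budget, we use the following threshold.

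**Definition 2 (Breakdown Point)** *A fraction $\rho\in[0,1]$ is tolerable on a class $\mathcal F$ if, for all $R_0,\varepsilon>0$, there are a horizon $n$, learning rates $\eta_k\in(0,1/\beta]$ and thresholds $\lambda_k$ such that (2) satisfies*

$$\min_{0\le k\le n}f(x_k)-f^*\le\varepsilon$$

*for every $f\in\mathcal F$, every $x_0$ with $R\le R_0$, and every adversary with counting budget $\rho n$. The breakdown point $\rho^*(\mathcal F)$ is the supremum of the tolerable fractions.*

## 3. Amplification and Breakdown under the Adv-GD Framework

Define

$$K_p=\frac{p}{2\sqrt{p-1}}\quad(1<p<\infty),\qquad K_1=\sqrt{\tfrac12\ln\kappa}+2 .$$

Each of these numbers is at least $1$.

**Theorem 3 (Adv-GD: Amplification of Corruption)** Let either $1<p<\infty$ and $f\in\mathcal F_{\rm C}$, or $p=1$ and $f\in\mathcal F_{\rm SC}$. Let $0<\eta_k\le\eta\le1/\beta$. For every $n$ and every corruption sequence, the iterates of (1) satisfy

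$$\boxed{\ \sum_{k=1}^n\eta_k\|g(x_{k-1})\|^p\le G_p^{\,p}\Big(\eta^{1-p}R^p+\sum_{k=1}^n\eta_k\|\xi_k\|^p\Big),\ }$$

where

- ◊ $G_p=K_p+8\beta\eta K_p^2$ when $\beta\eta\le1/(4K_p)$;
- ◊ $G_p=23K_p$ otherwise.

All proofs are in Appendix A. We first specialize the theorem to a constant learning rate.

**Corollary 4 (Adv-GD: Constant Learning Rate)** Let $f\in\mathcal F_{\rm SC}$ and $\eta_k=\eta\le1/\beta$.

(i) Under an $l^p$ budget with $1\le p<\infty$,

$$\Big(\frac1n\sum_{k=0}^{n-1}\big(f(x_k)-f^*\big)^{p/2}\Big)^{2/p}\le\frac{G_p^2\,(R/\eta+b(n))^2}{2\mu\,n^{2/p}}.$$

(ii) If $\eta=1/\beta$, $\kappa\ge2$ and $\|\xi_k\|\le c$ for all $k$, then the last iterate satisfies

$$\|g(x_n)\|\le\beta R(1-1/\kappa)^n+\mathcal O\big(c\sqrt{\ln\kappa}\big).$$

The constant $K_p$ cannot be improved.

**Proposition 5 (Optimality of $K_p$)** *Fix $1<p<\infty$, a constant learning rate $\eta\le1/\beta$, and $0<K<K_p$. There are $f\in\mathcal F_{\rm C}$, a horizon $n$ and a corruption sequence such that (1), started at $x^*$, satisfies $\sum_{k\le n}\|g(x_{k-1})\|^p>K^p\sum_{k\le n}\|\xi_k\|^p$.*

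**Theorem 6 (Gradient Flow: Maximal $L^p$ Regularity)** Let $\varphi$ be a proper, convex, lower semicontinuous function on a real Hilbert space $\mathcal H$, with a minimizer $x^*$. Let $1<p<\infty$, $T<\infty$ and $e\in L^p(0,T;\mathcal H)$. There is a unique $x\in W^{1,p}(0,T;\mathcal H)$ with $x(0)=x^*$ and $e-\dot x\in\partial\varphi(x)$ almost everywhere. It satisfies

$$\|e-\dot x\|_{L^p}\le K_p\|e\|_{L^p}.$$

No smaller constant is valid for all $\mathcal H,\varphi,T$ and $e$.

We now turn to corruptions of arbitrary size.

**Theorem 7 (Clipped GD: Cost of a Corrupted Gradient)** Run (2) with a constant learning rate $\eta\le1/\beta$ and a constant threshold $\lambda<\infty$, under a counting budget $b$. Let $N$ be the number of uncorrupted iterations with $\|g(x_{k-1})\|>\lambda$, and put $b'=b+R/(\eta\lambda)$. Then

$$N\le\begin{cases}G_1\,b', & \text{when } f\in\mathcal F_{\rm SC},\\ C\,(b'+3)\sqrt{\ln(b'+3)}, & \text{when } f\in\mathcal F_{\rm C},\\ 2\sqrt\kappa\,b', & \text{when } f\in\mathcal F_{\rm PL},\end{cases}$$

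where $C$ is an absolute constant.

**Theorem 8 (Clipped GD: Breakdown Point)** For every $\kappa\ge1$,

$$\boxed{\ \Big|\frac1{\rho^*(\mathcal F_{\rm SC})}-\sqrt{\tfrac12\ln\kappa}\,\Big|\le3,\qquad \rho^*(\mathcal F_{\rm PL})=\Theta\big(\kappa^{-1/2}\big).\ }$$

**Remark 9** *On $\mathcal F_{\rm SC}$, a good iterate can be identified from the corrupted reports alone. In Theorem 7, suppose $n>2b+G_1b'$, and flag $x_{k-1}$ whenever $\|\tilde g_k\|\le\lambda$. More than $b$ flags are honest, so more than half of the flagged points, counted with multiplicity, lie within $\lambda/\mu$ of $x^*$. Following [11], return a flagged point that has more than half of the flagged points within distance $2\lambda/\mu$. Such a point exists, and it lies within $3\lambda/\mu$ of $x^*$.*

**Remark 10** *The choice of schedule has little effect on the tolerable fraction in $\mathcal F_{\rm SC}$. Constant parameters with a small learning rate attain $1/\rho^*$ up to an additive constant. The standard learning rate $1/\beta$ attains it up to an absolute factor.*

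## 4. Conclusion

On smooth convex functions and with learning rates at most $1/\beta$, GD amplifies $l^p$ corruption by a bounded factor for each $1<p<\infty$. At $p=1$, the worst factor for strongly convex functions grows like $\sqrt{\log\kappa}$, and it determines the breakdown point of clipped GD. The PL condition gives the same order of uncorrupted convergence rate as strong convexity, but the cost of a corrupted gradient is exponentially larger.

Several questions remain. We do not know whether $K_p$ is the exact constant at every learning rate up to $1/\beta$. Our attacks concern (1) and (2), and do not limit other algorithms. It would also be useful to find the breakdown point in a fixed dimension, and with stochastic noise.

## Appendix A. Proofs and Details of the Analysis

We measure a point by the total cost that the uncorrupted gradient flow would incur from it. The next lemma bounds how quickly a corruption can raise this cost.

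**Lemma 11** *Let $f\in\mathcal F_{\rm SC}$ be $C^\infty$, and let $S_t$ be the flow of $\dot x=-g(x)$. Let $\Phi(s)=s^p$ with $p>1$, or $\Phi(s)=(s-\sigma)^+$ with $\sigma>0$. Then*

$$V(x)=\int_0^\infty\Phi\big(\|g(S_tx)\|\big)\,dt$$

*is continuously differentiable, jointly in $(x,\sigma)$ in the second case, and*

$$\boxed{\ \langle\nabla V(x),g(x)\rangle=\Phi(\|g(x)\|),\qquad\|\nabla V(x)\|^2\le\frac12\int_0^{\|g(x)\|}\Phi'(s)^2\,\frac{ds}s .\ } \tag{3}$$

This yields an inequality for arbitrary curves, on which all our upper bounds for convex functions rest.

**Proposition 12** *Let $p$ and $f$ be as in Theorem 3. Every $x\in W^{1,p}(0,T;\mathbb R^d)$ with $x(0)=x^*$ satisfies*

$$\|g(x)\|_{L^p}\le K_p\,\|\dot x+g(x)\|_{L^p}. \tag{4}$$

### A.1. Proof of Lemma 11 (The Gradient of the Remaining Cost)

For $x\ne x^*$, put

$$s_t=\|g(S_tx)\|,\qquad n_t=g(S_tx)/s_t,\qquad H_t=\nabla^2f(S_tx).$$

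Since $\frac d{dt}g(S_tx)=-H_t\,g(S_tx)$, we have

$$\dot s_t=-s_t\langle n_t,H_tn_t\rangle. \tag{5}$$

Thus $s_t$ is positive, strictly decreasing, and at most $e^{-\mu t}s_0$.

Fix a unit vector $v$, and let $\delta_t=DS_t(x)v$. Then $\dot\delta_t=-H_t\delta_t$, so $\frac d{dt}\|\delta_t\|^2=-2\langle\delta_t,H_t\delta_t\rangle$. Hence

$$\|\delta_t\|\le1,\qquad\int_0^\infty\langle\delta_t,H_t\delta_t\rangle\,dt\le\frac12. \tag{6}$$

Differentiating under the integral gives

$$\langle\nabla V(x),v\rangle=\int_0^\infty\Phi'(s_t)\,\langle n_t,H_t\delta_t\rangle\,dt .$$

Dominated convergence justifies this formula and the continuity of the derivatives. For $\Phi(s)=s^p$, the integrand defining $V$ is $C^1$, with gradient at most $p\beta s_0^{p-1}e^{-(p-1)\mu t}$. For $\Phi(s)=(s-\sigma)^+$, it is Lipschitz in $(x,\sigma)$ uniformly in $t$, and it vanishes for large $t$, locally uniformly. It is also $C^1$ near $(x,\sigma)$ unless $s_t=\sigma$, which happens for at most one $t$. In both cases $\nabla V(x^*)=0$.

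Each $H_t$ is symmetric and positive semidefinite. The Cauchy-Schwarz inequality therefore gives

$$\langle\nabla V(x),v\rangle^2\le\int_0^\infty\Phi'(s_t)^2\langle n_t,H_tn_t\rangle\,dt\cdot\int_0^\infty\langle\delta_t,H_t\delta_t\rangle\,dt .$$

By (5), the first factor equals $\int_0^{s_0}\Phi'(s)^2\,ds/s$. By (6), the second is at most $1/2$. This proves the inequality in (3). The identity follows by differentiating $V(S_tx)=\int_t^\infty\Phi(s_u)\,du$ at $t=0$. ∎

### A.2. Proof of Proposition 12

**Reduction.** Let $f^\varepsilon$ be the convolution of $f$ with a smooth probability density supported in the ball of radius $\varepsilon$. Put

$$F_\varepsilon=(1-\varepsilon)f^\varepsilon+\tfrac{\varepsilon\beta}2\|\cdot\|^2,\qquad f_\varepsilon=F_\varepsilon-\langle\nabla F_\varepsilon(x^*),\cdot\rangle .$$

The function $f_\varepsilon$ is $C^\infty$, $\beta$-smooth, strongly convex and minimized at $x^*$. It is $\mu$-strongly convex if $f$ is. Its gradient converges to $g$ uniformly on compact sets as $\varepsilon\to0$. We may therefore assume that Lemma 11 applies.

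It suffices to find a locally Lipschitz function $U\ge0$, with $U(x^*)=0$, that is $C^1$ away from $x^*$ and satisfies there

$$\langle\nabla U,g\rangle\ge\|g\|^p,\qquad\|\nabla U\|\le K_p\|g\|^{p-1}. \tag{7}$$

Indeed, put $e=\dot x+g(x)$. For almost every $t$,

$$\tfrac d{dt}U(x)\le-\|g(x)\|^p+K_p\|g(x)\|^{p-1}\|e\|.$$

This includes almost all times with $x(t)=x^*$, where the left side is zero because $U$ is minimal. Integrating gives $\int\|g(x)\|^p\le K_p\int\|g(x)\|^{p-1}\|e\|$. Hölder's inequality then gives (4).

**The case $p>1$.** Take $U=V$ with $\Phi(s)=s^p$. Then (7) follows from (3), since

$$\frac12\int_0^{a}p^2s^{2p-3}\,ds=\frac{p^2}{4(p-1)}\,a^{2p-2}.$$

**The case $p=1$.** Let $V(x,\sigma)$ correspond to $\Phi(s)=(s-\sigma)^+$. With $r=\|x-x^*\|$, define

$$U(x)=V(x,\mu r)+2r,\qquad U(x^*)=0 .$$

Since $V(x,\sigma)\le\|g(x)\|/\mu$, the function $U$ is continuous at $x^*$. For $x\ne x^*$, we have $\mu r\le\|g(x)\|\le\beta r$. Let $T_x$ be the time at which $s_t=\mu r$. Then $\partial_\sigma V(x,\mu r)=-T_x$, and

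$$\nabla U(x)=\nabla_xV(x,\mu r)+(2-\mu T_x)\,\frac{x-x^*}r .$$

The quantity $t^2s_t^2+2t(f(S_tx)-f^*)+\|S_tx-x^*\|^2$ has derivative

$$2t^2s_t\dot s_t+2\big(f(S_tx)-f^*-\langle g(S_tx),S_tx-x^*\rangle\big)\le0 .$$

Hence $ts_t\le r$, and so $0\le\mu T_x\le1$. Using (3) and $\langle g(x),x-x^*\rangle\ge\mu r^2$, we obtain

$$\langle\nabla U,g\rangle\ge(\|g\|-\mu r)+\mu r=\|g\|,\qquad\|\nabla U\|\le\sqrt{\tfrac12\ln\tfrac{\|g\|}{\mu r}}+2\le K_1 .$$

Thus $U$ is Lipschitz and satisfies (7). ∎

### A.3. Proof of Theorem 3 and Corollary 4

Replace $f,\xi_k,\eta_k,\eta$ by $f/\beta,\xi_k/\beta,\beta\eta_k,\beta\eta$. Both sides of the inequality scale equally, so we may assume $\beta=1$.

We may also assume $x_0=x^*$. Otherwise, prepend an iteration from $x^*$ with learning rate $\eta$ and corruption $(x^*-x_0)/\eta$. This contributes exactly the term $\eta^{1-p}R^p$.

Write $K=K_p$, $g_k=g(x_k)$, $t_k=\eta_1+\dots+\eta_k$ and $I_k=[t_{k-1},t_k)$. Define step functions by $\bar g=g_{k-1}$ and $\bar\xi=\xi_k$ on $I_k$. With $\|\cdot\|_p$ denoting the norm of $L^p(0,t_n)$, we must prove $\|\bar g\|_p\le G_p\|\bar\xi\|_p$.

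**Small learning rates.** Let $x(t)$ interpolate the iterates linearly, so that $\dot x=-\bar g-\bar\xi$. The error $E=g(x)-\bar g$ satisfies $\|E\|\le\eta(\|\bar g\|+\|\bar\xi\|)$, and $\dot x+g(x)=E-\bar\xi$. By (4),

$$\|\bar g\|_p\le K\|\bar\xi\|_p+(K+1)\|E\|_p\le K\|\bar\xi\|_p+\varepsilon\big(\|\bar g\|_p+\|\bar\xi\|_p\big),$$

where $\varepsilon=\eta(K+1)$. If $\eta\le1/(4K)$, then $\varepsilon\le1/2$. The resulting constant is

$$\frac{K+\varepsilon}{1-\varepsilon}\le K+2\eta(K+1)^2\le K+8\eta K^2 .$$

**All learning rates up to $1$.** We apply (4) to a gradient flow that is pulled weakly toward the iterates. On $I_k$, put

$$s=t-t_{k-1},\qquad z(t)=x_{k-1}-s\,g_{k-1}.$$

Thus $z$ follows the honest step and then jumps by $-\eta_k\xi_k$ at $t_k$. Let $\tau=6K$, and define the continuous curve $y$ by

$$\dot y=-g(y)-u/\tau,\qquad u=y-z,\qquad y(0)=x^*.$$

By (4),

$$\|g(y)\|_p\le\tfrac16\|u\|_p. \tag{8}$$

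*Step 1: the error within an iteration.* Let $B(a,c)=f(a)-f(c)-\langle g(c),a-c\rangle$. For a convex $1$-smooth function [12, Theorem 2.1.5],

$$B(a,c)\ge\tfrac12\|g(a)-g(c)\|^2,\qquad\langle g(a)-g(c),a-c\rangle\ge\|g(a)-g(c)\|^2. \tag{9}$$

Put $g_k^-=g(x_{k-1}-\eta_kg_{k-1})$ and $A_k=\langle g_{k-1}-g_k^-,g_{k-1}\rangle$. By (9), $\|g_{k-1}-g_k^-\|^2\le\eta_kA_k\le A_k$. Therefore

$$\Delta_k:=\|g_{k-1}\|^2-\|g_k^-\|^2=2A_k-\|g_{k-1}-g_k^-\|^2\ge A_k\ge0 .$$

Convexity along the honest step gives

$$B(z,x_{k-1})\le s\,\langle g_{k-1}-g(z),g_{k-1}\rangle\le sA_k\le s\Delta_k .$$

Let $D=g(y)-g_{k-1}$. Expanding the definition of $B$ and using (9), we get

$$\langle u,D\rangle=B(z,y)+B(y,x_{k-1})-B(z,x_{k-1})\ge\tfrac12\|D\|^2-s\Delta_k .$$

Since $\dot u=-D-u/\tau$ on $I_k$,

$$\tfrac d{dt}\|u\|^2\le-\|D\|^2-\tfrac2\tau\|u\|^2+2s\Delta_k. \tag{10}$$

*Step 2: a quantity that only corruption can increase.* On $I_k$, define

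$$\Gamma=\|g_{k-1}\|^2-(s/\eta_k)^2\Delta_k,\qquad Q=\sqrt{\|u\|^2+\Gamma},\qquad P=\sqrt{\|u\|^2+\|D\|^2}.$$

The function $\Gamma$ decreases from $\|g_{k-1}\|^2$ to $\|g_k^-\|^2$, and $\dot\Gamma\le-2s\Delta_k$. Since $\tau\ge2$, (10) gives $\frac d{dt}Q^2\le-2P^2/\tau$. In particular, $Q$ is nonincreasing on $I_k$.

The triangle inequality gives $Q\le P+\|g(y)\|$. Hence $P^2\ge2PQ-Q^2\ge Q^2-2Q\|g(y)\|$, and

$$\dot Q\le-\frac Q\tau+\frac2\tau\|g(y)\|\qquad\text{almost everywhere on }I_k. \tag{11}$$

If $Q$ reaches zero, it stays zero on the rest of $I_k$, and (11) still holds.

At $t_k$, each of $\|u\|$ and $\sqrt\Gamma$ changes by at most $\eta_k\|\xi_k\|$. So $Q$ jumps by at most $\sqrt2\,\eta_k\|\xi_k\|$. Also $Q(0)=0$.

*Step 3: integration.* Put $\bar Q=Q(t_{k-1})$ on $I_k$. Then $\bar Q\ge\|u\|$ and $\bar Q\ge\|\bar g\|$. Integrate (11) up to $t_{k-1}$ and include the jumps. Since every interval has length at most $1$,

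$$\bar Q(t)\le e^{2/\tau}\int_0^te^{-(t-t')/\tau}\Big(\frac2\tau\|g(y(t'))\|+\sqrt2\,\|\bar\xi(t')\|\Big)dt'.$$

We have $e^{2/\tau}\le e^{1/3}<7/5$. Young's convolution inequality and (8) give

$$\|\bar Q\|_p\le\tfrac75\Big(2\|g(y)\|_p+\sqrt2\,\tau\|\bar\xi\|_p\Big)\le\tfrac7{15}\|\bar Q\|_p+12K\|\bar\xi\|_p .$$

Thus $\|\bar g\|_p\le\|\bar Q\|_p\le23K\|\bar\xi\|_p$. This proves Theorem 3. ∎

**Proof of Corollary 4.** Part (i) follows from Theorem 3 and $f-f^*\le\|g\|^2/(2\mu)$.

For (ii), let $n\ge1$ and $m=\min\{n,\lceil\kappa\ln\kappa\rceil\}$. The map $x\mapsto x-g(x)/\beta$ is a $(1-1/\kappa)$-contraction. Hence

$$\|x_{n-m}-x^*\|\le(1-1/\kappa)^{n-m}R+c/\mu,$$

and the last term can be omitted if $m=n$. Start a second run $x'$ from $x^*$ at time $n-m$, with the same corruptions. By contraction,

$$\|g(x_n)-g(x_n')\|\le\beta R(1-1/\kappa)^n+c .$$

Apply Theorem 3 to the second run, extended by one honest step. It gives $\|g(x'_n)\|\le23K_p\,m^{1/p}c$. Now take $p=2+\ln m$. ∎

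### A.4. Proof of Proposition 5 (The Extremal Attack for an $l^p$ Budget)

The attack uses power laws, like the extremal sequences for Hardy's inequality. Let $\nu=2-2/p$ and $w_j=j^{-1/2-1/p}$. On $\mathbb R^n$, take $f(x)=\sum_j\psi_j(x^{(j)})$, where $\psi_j(0)=0$ and $\psi_j'(s)$ is $\beta s$ clipped to $[-w_j,w_j]$. Then $f\in\mathcal F_{\rm C}$ and $x^*=0$.

Run $n+1$ iterations from $0$. Label the last $n$ of them $1,\dots,n$ if $p\le2$, and $n,\dots,1$ if $p>2$. The iterations with labels at most $j$ are consecutive. Call them the *block* of coordinate $j$. The adversary corrupts this coordinate only as follows.

- In the iteration preceding its block, it applies the corruption $-w_j/(\beta\eta)$. This moves the coordinate from $0$ to $w_j/\beta$.
- In the iteration labeled $k\le j$, it applies the corruption $-e_{k,j}$, where
$$e_{k,j}=w_j\,j^{1-\nu}\big(k^\nu-(k-1)^\nu\big).$$

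Set $e_{k,j}=0$ for $k>j$. Over the first $m$ iterations of the block, the numbers $e_{k,j}$ sum to

$$w_j\,j\,(m/j)^\nu\quad\text{if }p\le2,\qquad w_j\,j\,\big(1-(1-m/j)^\nu\big)\quad\text{if }p>2 .$$

Both sums are at least $mw_j$, because $\nu\le1$ in the first case and $\nu>1$ in the second. By induction, coordinate $j$ stays at least $w_j/\beta$ throughout its block, and its partial derivative equals $w_j$.

In the iteration labeled $k$, the true gradient therefore satisfies

$$\|g\|^2\ge\sum_{j=k}^nj^{-1-2/p}\ge\frac p2\big(k^{-2/p}-n^{-2/p}\big).$$

The vector $e_k=(e_{k,j})_j$ satisfies, as $k\to\infty$ and uniformly in $n$,

$$\|e_k\|^2\le\big(k^\nu-(k-1)^\nu\big)^2\sum_{j\ge k}j^{-1-\nu}=(1+o(1))\,\nu\,k^{-2/p}.$$

Summing over $k$ gives

$$\sum_k\|g\|^p\ge(1-o(1))\,(p/2)^{p/2}\ln n,\qquad\sum_k\|e_k\|^p\le(1+o(1))\,\nu^{p/2}\ln n .$$

The corruptions preceding the blocks occur in a single iteration if $p\le2$, and in distinct iterations if $p>2$. In either case their $l^p$ norm is at most $\|w\|/(\beta\eta)$, which is bounded in $n$. The ratio of the $l^p$ norms of gradients and corruptions thus has lower limit at least $\sqrt{p/(2\nu)}=K_p$. ∎

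### A.5. Proof of Theorem 6

We use the following case of [2, Theorem 3.6]: for $e\in L^2(0,T;\mathcal H)$ and an initial point in the domain of $\varphi$, the inclusion $e-\dot x\in\partial\varphi(x)$ has a solution in $W^{1,2}(0,T;\mathcal H)$.

By monotonicity of $\partial\varphi$, two absolutely continuous solutions with the same initial point and forcings $e,e'$ satisfy

$$\sup_t\|x(t)-x'(t)\|\le\|e-e'\|_{L^1}. \tag{12}$$

This gives uniqueness. Translate so that $x^*=0$.

**Smooth functions on $\mathcal H$.** We first extend (4) to convex functions on $\mathcal H$ with Lipschitz gradient $g$. The points $x(t)$ and $g(x(t))$ span a separable closed subspace. Let $\Pi_m$ be finite rank orthogonal projections increasing to the projection onto it. Apply (4) to the curve $\Pi_mx$ and to the restriction of the function to the range of $\Pi_m$. The gradient along this curve is $\Pi_mg(\Pi_mx)$, which converges pointwise and boundedly to $g(x)$. Dominated convergence gives the claim.

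**Forcing in $L^2\cap L^p$.** Let $x$ be Brezis's solution, and put $\gamma=e-\dot x\in L^2$. The Moreau envelope $\varphi_\varepsilon$ is convex, $1/\varepsilon$-smooth and minimized at $0$. Let $x_\varepsilon$ solve $\dot x_\varepsilon+\gamma_\varepsilon=e$ from $0$, where $\gamma_\varepsilon=\nabla\varphi_\varepsilon(x_\varepsilon)$. By the previous paragraph, $\|\gamma_\varepsilon\|_{L^p}\le K_p\|e\|_{L^p}$.

Since $\gamma_\varepsilon\in\partial\varphi(x_\varepsilon-\varepsilon\gamma_\varepsilon)$, monotonicity gives

$$\tfrac12\tfrac d{dt}\|x_\varepsilon-x\|^2\le-\varepsilon\langle\gamma_\varepsilon-\gamma,\gamma_\varepsilon\rangle\le\tfrac\varepsilon4\|\gamma\|^2 .$$

Thus $x_\varepsilon\to x$ uniformly, and $\gamma_\varepsilon\to\gamma$ as distributions. Weak compactness in $L^p$ yields $\|\gamma\|_{L^p}\le K_p\|e\|_{L^p}$.

**General forcing.** Choose bounded $e_j\to e$ in $L^p$, with solutions $x_j$, and put $\gamma_j=e_j-\dot x_j$. By (12), $x_j$ converges uniformly to some $x$. Along a subsequence, $\gamma_j$ converges weakly in $L^p$ to some $\gamma$. Then $\dot x=e-\gamma$ and $\|\gamma\|_{L^p}\le K_p\|e\|_{L^p}$.

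Let $\varphi^*$ be the convex conjugate. We have

$$\int\big(\varphi(x_j)+\varphi^*(\gamma_j)\big)\,dt=\int\langle\gamma_j,x_j\rangle\,dt .$$

The functional on the left is convex and, by Fatou's lemma, lower semicontinuous on $L^p\times L^p$. It is therefore weakly lower semicontinuous. Passing to the limit gives $\int(\varphi(x)+\varphi^*(\gamma)-\langle\gamma,x\rangle)\,dt\le0$. The integrand is nonnegative, so $\gamma\in\partial\varphi(x)$ almost everywhere.

**Optimality.** With the notation of Section A.4, take $\varphi(x)=\sum_jw_j|x^{(j)}|$. Apply each forcing $e_k$ for one unit of time, in the order used there. Each coordinate is nonnegative during its block and returns to zero at the end. The $j$th coordinate of $e-\dot x$ is $w_j$ during that block and zero outside it. The same computation gives a ratio tending to $K_p$. ∎

### A.6. Proof of Theorem 7

Put $h=\eta\lambda$. Every step has length at most $h$. An honest step has the form (1), with $\xi_k=0$ and effective learning rate

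$$\eta_k=\eta\min\{1,\lambda/\|g(x_{k-1})\|\}. \tag{13}$$

Each step counted by $N$ has length exactly $h$.

**Strongly convex functions.** Write each corrupted step in the form (1), with learning rate $\varepsilon$ and corruption $(x_{k-1}-x_k)/\varepsilon-g(x_{k-1})$. Apply Theorem 3 with $p=1$, and let $\varepsilon\to0$. The result is $Nh\le G_1(R+bh)$.

**Convex functions.** Put $m=b'+3$. Honest steps do not increase the distance to $x^*$. Hence $\|x_k-x^*\|\le mh$ and $\|g(x_k)\|\le m\lambda$.

Write every step in the form (1) with the learning rate (13), which is at least $\eta/m$. In this representation, a corrupted step has $\eta_k\|\xi_k\|\le2h$. A step counted by $N$ has $\eta_k\|g(x_{k-1})\|^p\ge\eta^{1-p}h^p$. Theorem 3 gives

$$N\le G_p^{\,p}\big((R/h)^p+2^p\,b\,m^{p-1}\big)\le(2G_pm)^p .$$

Take $p=1+1/\ln m$. Then $G_p\le23\sqrt{\ln m}$, and $(2G_pm)^{p-1}$ is bounded by an absolute constant.

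**PL functions.** This is the standard argument with objective values. Smoothness gives $\|g\|^2\le2\beta(f-f^*)$, so $U=\sqrt{f-f^*}$ is $\sqrt{\beta/2}$-Lipschitz. An honest step of length $l>0$ lowers $f$ by at least $l\|g\|/2$. It therefore lowers $U$ by at least $l\|g\|/(4U)\ge l\sqrt{2\mu}/4$. Summing gives $Nh\sqrt{2\mu}/4\le\sqrt{\beta/2}\,(R+bh)$, as claimed. ∎

### A.7. Proof of Theorem 8

**Tolerable fractions.** Take $\lambda=\sqrt{2\mu\varepsilon}$. If $n>b+N$, some iterate has gradient norm at most $\lambda$, and hence error at most $\varepsilon$. On $\mathcal F_{\rm SC}$, Theorem 7 ensures this for $b=\rho n$ and large $n$ whenever $\rho(1+G_1)<1$. As $\eta\to0$, we have $G_1\to K_1$. The same reasoning applies on $\mathcal F_{\rm PL}$, with $2\sqrt\kappa$ in place of $G_1$. Therefore

$$\frac1{\rho^*(\mathcal F_{\rm SC})}\le\sqrt{\tfrac12\ln\kappa}+3,\qquad\frac1{\rho^*(\mathcal F_{\rm PL})}\le1+2\sqrt\kappa .$$

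The converse requires an attack on every schedule. The next lemma selects the iterations to corrupt. A *run* of a set of indices is a maximal interval of consecutive indices in it.

**Lemma 13** *Let $r>0$ and $\ell>\sigma>0$, and let $v_1,\dots,v_n\in(0,\sigma]$ be weights. There is a set $\mathcal B\subseteq\{1,\dots,n\}$ with $|\mathcal B|\le n\frac{r+\sigma}{r+\ell}$ such that:*

- *every run of its complement has total weight less than $\ell$;*
- *every run of $\mathcal B$ containing neither $1$ nor $n$ has total weight at least $r$.*

*Proof.* Call the intervals $j(r+\ell)+[0,r+\sigma)$, $j\in\mathbb Z$, windows. Draw $\omega$ uniformly from $[0,r+\ell)$, and set $s_k=\omega+v_1+\dots+v_{k-1}$. Put $k$ in $\mathcal B$ when $s_k$ lies in a window. Then $\mathbb E|\mathcal B|=n\frac{r+\sigma}{r+\ell}$, so some $\omega$ gives the size bound.

The sequence $s_k$ cannot skip a window. A run $i,\dots,j$ of the complement thus lies in one gap, of length $\ell-\sigma$. Its weight is $s_j-s_i+v_j<\ell$. For an interior run $i,\dots,j$ of $\mathcal B$, a full window separates $s_{i-1}$ from $s_{j+1}$. Its weight is $s_{j+1}-s_i\ge r$. ∎

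We apply the lemma with $v_k=\min\{\eta_k\lambda_k,\sigma\}$, where $\sigma$ bounds $\|g\|/\beta$ wherever honest steps are taken. An honest step then has length at most $v_k$. In a corrupted iteration, the adversary can produce any displacement $z$ with $\|z\|\le v_k$, by reporting $-z/\eta_k$.

Multiplying $f$ by a constant and rescaling the schedule shows that $\rho^*$ depends on $\mu,\beta$ only through $\kappa$.

**The attack on strongly convex functions.** The remaining inequality is trivial for $\kappa\le e^{18}$, so assume $\kappa>e^{18}$. Take $\beta=1$ and $\mu=1/\kappa$. Define

$$J=\ln(\kappa/4),\qquad m=\lceil J^2\rceil,\qquad q=e^{J/m},\qquad t_i=2q^i\quad(0\le i\le m).$$

Choose $w_i>0$ with $w_i^2=t_i^{-2}-t_{i+1}^{-2}$ for $i<m$, and $w_m=1/t_m$. On $\mathbb R^{m+1}$, let

$$f(x)=\frac\mu2\|x\|^2+\sum_{i=0}^m\psi_i(x^{(i)}),$$

where $\psi_i(0)=0$ and $\psi_i'(s)$ is $s/2$ clipped to $[-w_i,w_i]$. Then $f\in\mathcal F_{\rm SC}$ and $x^*=0$. Start at the point $a$ with coordinates

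$$a_i=w_i\,\frac{t_i+2}{1-\mu t_i}=w_it_i\,\frac{1+q^{-i}}{1-q^{i-m}/2}.$$

*The starting point is close to the minimizer.* For $u,v\in[0,1]$,

$$(1+u)^2(1-v/2)^{-2}\le(1+3u)(1+3v)\le1+3u+12v .$$

We also have $w_i^2t_i^2=1-q^{-2}\le2J/m$ for $i<m$, and $(1-q^{-2})\sum_{i\ge0}q^{-i}\le2$. Consequently

$$\|a\|^2\le2J+6+24+16=2J+46=:r^2 .$$

On the box $\prod_i[0,a_i]$, we have $\|g\|\le\|w\|+\mu r=\frac12+\mu r\le1$. We may therefore take $\sigma=1$.

*The honest path is long.* Consider honest steps from $a$, and let $t$ be the sum of their effective learning rates so far. Since $0\le\partial_if(x)\le x^{(i)}$ on the box, the iterates remain in the box. Moreover,

$$x^{(i)}\ge a_i-t(w_i+\mu a_i)\ge2w_i\qquad\text{whenever }t\le t_i .$$

For these coordinates $\partial_if\ge w_i$. Thus $\|g\|\ge s(t):=(\sum_{i:\,t_i\ge t}w_i^2)^{1/2}$. As $s$ is nonincreasing, the length traveled is at least $\int_0^ts$. Finally,

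$$\int_0^{t_m}s(t)\,dt=1+m(1-q^{-1})\ge1+J-\frac{J^2}{2m}\ge J .$$

An honest run from $a$ of length less than $J$ therefore keeps $x^{(m)}\ge2w_m$.

*The strategy.* Apply Lemma 13 with this $r$, with $\ell=J$ and with $\sigma=1$. During iterations in $\mathcal B$, move straight toward $a$ by $v_k$, stopping on arrival. The box has diameter at most $r$, so every honest run starts at $a$. All iterates satisfy $x^{(m)}\ge2w_m$, and hence $f-f^*\ge2\mu w_m^2$. This bound is positive and independent of the horizon and the schedule. It follows that

$$\frac1{\rho^*(\mathcal F_{\rm SC})}\ge\frac{r+J}{r+1}=\frac{r+1}2-\frac{47}{2(r+1)}\ge\frac r2-3\ge\sqrt{\tfrac12\ln\kappa}-3,$$

where we used $r\ge6$ and $r^2\ge2\ln\kappa$.

**The attack on PL functions.** Fix a smooth, compactly supported function $\chi:\mathbb R^2\to[0,1]$ that equals $1$ on the unit disc and satisfies $\|\nabla\chi\|\le1/2$. For $M\ge2$ and $(z,y)\in\mathbb R^2\times\mathbb R$, define

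$$f(z,y)=\tfrac12\big\|z-\chi(z)(\cos My,\sin My)\big\|^2 .$$

Its minimum is $0$. The derivative of the residual with respect to $z$ has singular values at least $1/2$. Thus $\|\nabla f\|^2\ge f/2$, which is the PL condition with $\mu=1/4$.

Outside the support of $\chi$, we have $f=\frac12\|z\|^2$. Hence $f$ is $\beta$-smooth with $\beta=C_0M^2$, for an absolute constant $C_0\ge2$. Given $\kappa\ge16C_0$, choose $M$ so that $\kappa=4C_0M^2$.

Consider the two segments with $|z_1|\le1/2$, $z_2=0$, and $y=0$ or $y=\pi/M$. On them, the gradient equals $(z_1-1,0,0)$ and $(z_1+1,0,0)$, respectively. Honest steps therefore move along the two segments in opposite directions.

Start at the origin, and apply Lemma 13 with $r=\pi/M$, $\ell=1/2$ and $\sigma=1/M^2$. During iterations in $\mathcal B$, change only $y$. Move it to $0$ if $z_1\le0$, and to $\pi/M$ otherwise. Each honest run then moves $z_1$ toward the opposite sign by less than $1/2$. So $\|z\|\le1/2$ and $f\ge1/8$ at every iterate. Therefore

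$$\rho^*(\mathcal F_{\rm PL})\le\frac{r+\sigma}{r+\ell}\le\frac{2(\pi+1)}M=\mathcal O(\kappa^{-1/2}).$$

For $\kappa<16C_0$, the same order follows from $\rho^*\le1$. ∎
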